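# When Is Causal Data Augmentation Consistent? A Graphical Characterization and a Simple Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

ADMG data augmentation creates training points by recombining the coordinates of observed points along a causal graph. We ask whether a correct graph is enough for the augmented data to converge to the true distribution. We show that this holds for all distributions exactly when any two parents of a common child are adjacent or have no common ancestor. On every other graph, a label value of probability 0.99 can disappear from the augmented data. The cause is that a vanishing fraction of the observations supplies most of the copied values. We therefore propose to cap the total weight that one observation may supply. The capped method is consistent for every graph, every distribution and every vanishing bandwidth, and it agrees asymptotically with the original method when there is a density.

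## 1 Introduction

A causal graph (CG) records conditional independence relations that a learner can use as prior knowledge. Teshima and Sugiyama [1] turned this knowledge into a model-agnostic procedure for acyclic directed mixed graphs (ADMGs). A new point is built one coordinate at a time. Each coordinate is copied from a *donor*, an observation whose parent values resemble the values chosen so far.

Their excess risk bound assumes smooth densities, has constants that depend on the bandwidth, and does not assert convergence. They leave robustness to an incorrect graph for future work. We ask a question that comes before that one: *can the augmentation converge to a wrong answer when the graph is correct?*

One would expect not. Each step is a kernel regression, and kernel regression is consistent for all distributions [2–4]. However, those theorems evaluate the regression at a draw from the true distribution, whereas the augmentation evaluates it at a synthetic point. Whether this matters turns out to depend on the graph.

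**Illustrative example: the diamond.** Take the CG with edges $A\to B$, $A\to C$, $B\to Y$ and $C\to Y$. Let $A$ have the Cantor distribution, with distribution function $F$. Independently, each of two sensors $B$ and $C$ reports $F(A)$ with probability $0.995$, and uniform noise otherwise. Let $Y=\mathbb 1[B=C]$, so that $P(Y=1)>0.99$.

With bandwidth $h$, the augmentation copies $B$ and $C$ from two donors whose values of $A$ differ by about $h$. The copied values differ by about $h^{0.63}$, which is many bandwidths. Only observations with a faulty sensor lie near such a pair, so one of them donates $Y$. The augmented frequency of $Y=1$ tends to zero.

**Our contributions.** (i) We characterize the graphs on which the augmentation is consistent for all distributions. The same condition decides whether rare events stay rare, uniformly over smooth positive densities. (ii) On all other graphs, we show that the failure can be total and that tuning the bandwidths does not remove it. (iii) For any fixed density, we prove consistency on every graph without smoothness. (iv) We give a modification that is consistent with no condition on the graph or on the conditional distributions.

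## 2 Problem Setup

**Basic notation.** Let $[n]=\{1,\dots,n\}$. For $S\subset[D]$, $z^S$ is a subvector and $P^S$ is a marginal law. We write $|\cdot|$ for the Euclidean norm, $P[g]=\int g\,dP$, and $W_1$ for the Wasserstein distance.

**Assumption.** Each variable $j\in[D]$ has a Markov pillow $\mathrm{mp}(j)\subset[j-1]$, which for a directed acyclic graph (DAG) is its set of parents. Let $G$ be the DAG with an edge $v\to j$ whenever $v\in\mathrm{mp}(j)$. All graphical terms refer to $G$, and every vertex counts as its own ancestor. Put $\mathrm{fa}(j)=\mathrm{mp}(j)\cup\{j\}$ and $d=\max_j|\mathrm{mp}(j)|$.

Let $\mathcal M(G)$ be the set of laws on $[0,1]^D$ under which each $Z^j$ is independent of $Z^{[j-1]}$ given $Z^{\mathrm{mp}(j)}$. This is the factorization assumed in [1], without requiring a density. The data $\mathcal D=(Z_1,\dots,Z_n)$ are i.i.d. from some $P\in\mathcal M(G)$. We view them as a table with $n$ rows and $D$ columns.

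**Problem setup and goal.** We use the Gaussian kernel with bandwidth $h=h_n$. For $j=1,\dots,D$, form the *query* $q=\tilde Z^{\mathrm{mp}(j)}$, draw the donor $I_j\in[n]$ from

$$
\gamma^0_j(i\mid q)\ \propto\ \exp\!\big(-|q-Z_i^{\mathrm{mp}(j)}|^2/2h^2\big),
$$

and set $\tilde Z^j=Z^j_{I_j}$. Roots have uniform donors. The conditional law of $(I_1,\dots,I_D)$ given $\mathcal D$ gives the instance weights of [1], without pruning.

Let $\hat P$ be the conditional law of $\tilde Z$ given $\mathcal D$. The augmented risk of a predictor $f$ is $\hat P[\ell(f,\cdot)]$. We call the augmentation *consistent* at $P$ if $\mathbb E\,W_1(\hat P,P)\to0$. For any hypothesis class with $L$-Lipschitz losses, a minimizer of the augmented risk has excess risk at most $2L\,W_1(\hat P,P)$. Our goal is to decide when consistency holds on all of $\mathcal M(G)$.

A bandwidth sequence is *admissible* if $h\to0$ and $nh^d\to\infty$.

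## 3 Proposed Method

**Derivation of the proposed method.** Define the *load* of row $i$ at step $j$ by $\pi_j(i)=\mathbb P(I_j=i\mid\mathcal D)$. In the original sample, every row has weight $1/n$. In the diamond, the few rows with a faulty sensor carry almost all the load for $Y$. We change the kernel weights as little as possible, in Kullback–Leibler divergence, to prevent this.

**Proposed method.** Fix $\kappa>1$. At step $j$, let $\nu$ be the law, given $\mathcal D$, of the query produced by the preceding steps. Draw $I_j$ from the solution $\gamma_j$ of

$$
\min_\gamma\ \sum_q\nu(q)\,\mathrm{KL}\big(\gamma(\cdot\mid q)\,\big\|\,\gamma^0_j(\cdot\mid q)\big)
\quad\text{subject to}\quad
\sum_q\nu(q)\gamma(i\mid q)\le\frac\kappa n\quad(i\in[n]).
\tag{1}
$$

We call this *capped augmentation* and write $\hat P_\kappa$ for the resulting law. The original method is the case $\kappa=\infty$.

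**Practical implementation.** Problem (1) is strictly convex, and uniform weights are strictly feasible. Lagrange duality therefore gives

$$
\gamma_j(i\mid q)\propto b_i\,\gamma_j^0(i\mid q),\qquad 0<b_i\le1,\qquad b_i<1\ \Rightarrow\ \pi_j(i)=\kappa/n.
\tag{2}
$$

The method thus keeps the augmented points of [1] and needs one discount factor per row and variable. The numbers $-\log b_i\ge0$ maximize a concave dual function, whose gradient is the vector of loads minus $\kappa/n$.

## 4 Theoretical Justification

**Definition 1 (Trek-shielded graph).** $G$ is *trek-shielded* if any two parents of a common child are adjacent or have no common ancestor.

The class contains the perfect DAGs, in which every parent set is a clique, and the polytrees. It does not contain the diamond.

**Theorem 1 (Characterization).** *Fix an admissible bandwidth sequence. The following are equivalent.*

*(a) $G$ is trek-shielded.*

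*(b) $\hat P$ is consistent at every $P\in\mathcal M(G)$.*

*(c) Rare events stay rare, in the following sense. Let the sample of size $n$ be drawn from any $P_n\in\mathcal M(G)$ with a smooth, strictly positive density. For every $j$ and all Borel sets $A_n$, if $P_n(Z^j\in A_n)\to0$, then $\mathbb E\hat P(Z^j\in A_n)\to0$.*

*If $G$ is perfect, then (b) and (c) hold for every sequence $h\to0$.*

**Theorem 2 (Total failure).** *Suppose that $G$ is not trek-shielded, and let $\theta\in(0,1)$. There is a vertex $w$ for which the following hold.*

*(i) Some $P\in\mathcal M(G)$ has $Z^w\sim\mathrm{Bernoulli}(\theta)$ and satisfies $\mathbb E\hat P(Z^w=1)\to0$ for every admissible bandwidth sequence.*

*(ii) Let each edge have its own bandwidth, given by a positive continuous function of the data that tends to zero uniformly as $n\to\infty$. Then some $P\in\mathcal M(G)$ has $Z^w\sim\mathrm{Bernoulli}(\theta)$ and $\liminf_n\mathbb E\hat P(Z^w=1)=0$.*

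**Theorem 3 (A fixed density).** *Let $G$ be arbitrary, let $P\in\mathcal M(G)$ have a Lebesgue density, and let $h$ be admissible. Then $\mathbb E\|\pi_j-\mathrm{Unif}[n]\|_{\mathrm{TV}}\to0$ for every $j$, and $\hat P$ is consistent at $P$.*

**Theorem 4 (Capped augmentation).** *Let $G$ be arbitrary, $P\in\mathcal M(G)$, $1<\kappa<\infty$ and $h\to0$.*

*(i) $\hat P_\kappa$ is consistent at $P$.*

*(ii) Under the assumptions of Theorem 3, $\mathbb E\|\hat P_\kappa-\hat P\|_{\mathrm{TV}}\to0$.*

*(iii) Suppose that each $Z^{\mathrm{fa}(j)}$ has a density with values in $[1/B,B]$ on its unit cube, and that $nh^{d+1}/\log n\to\infty$. If $\kappa\ge\kappa_0(B,d)$, then $\hat P_\kappa=\hat P$ with probability tending to one.*

**Remark 1.** The exponent $d$ in the definition of admissibility cannot be lowered in general. For each $d\ge3$, there are a trek-shielded graph and a law at which consistency fails for $h=n^{-a}$ whenever $a>1/d$.

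The proofs are in Appendix A.

**Implications.** Theorem 2 affects even the simplest learner. Predict $Z^w$ by a constant under squared loss. As in [1], give weight $\lambda$ to the augmented risk and $1-\lambda$ to the empirical risk. Under the law in (i), the excess risk tends to $\lambda^2\theta^2$. Mixing in the original data therefore reduces the error but does not remove it.

By Theorem 3, failure in the limit requires a law without a density. By Theorem 1(c), however, the effect occurs for smooth positive densities at all large sample sizes. The cap removes the inconsistency, and for regular densities a large enough cap leaves the estimator unchanged.

**Scope of the analysis.** Our statements are asymptotic and give no rates, and we report no experiments. The positive results use a common deterministic bandwidth and the exact solution of (1). For an ADMG, they concern the factorization model $\mathcal M(G)$, which can be larger than the hidden-variable model.

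## 5 Related Work and Discussion

### 5.1 Consistency of Conditional Resampling

**One regression step.** Universal consistency of local averaging goes back to Stone [2] and, for kernels, to [3, 4]. Our Lemma 1 adapts Stone's criterion, and Lemma 3 uses the covering argument of that literature. The additional difficulty here is to keep the criterion valid when the queries come from earlier resampling steps.

**Sequential resampling.** The local bootstrap for Markov processes [5] and kernel resampling of Markov mesh fields [6] are consistent under regularity conditions on the conditional distributions. Backhoff et al. [7] need no such conditions for a quantized empirical measure that conditions on the entire past.

The closest work on general graphs, besides [1], is that of Bartl and Eckstein [8]. They recombine samples within histogram cells and obtain Wasserstein rates for perfect DAGs with Lipschitz conditional distributions. They handle other DAGs by adding edges. Our results assume no continuity, cover every DAG, and identify exactly which unshielded colliders obstruct consistency.

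### 5.2 Related Conditions and Devices

**Graph classes.** Definition 1 combines perfection with the condition defining the simple DAGs of Geiger, Paz and Pearl [9], in which the parents of a vertex are marginally independent. Spiegler [10] relates perfection to the preservation of marginals when a distribution is factorized along a misspecified graph. In our setting the graph is correct, and the distortion arises from finite resolution. Hiding dependence in low-order digits, as we do in Theorem 2(ii), is a known device from conditional independence testing [11].

**Donor limits.** Restricting the reuse of donors is an established practice in hot-deck imputation [12]. Problem (1) is an entropic transport problem with inequality constraints, of the type treated in [13]. Our contribution is the guarantee in Theorem 4.

## 6 Conclusion

A correct causal graph guarantees consistency of ADMG data augmentation exactly when it is trek-shielded. Capping the donor loads extends the guarantee to all graphs. It remains open to determine, for each trek-shielded graph, the exact range of bandwidths that gives consistency.

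## References

1. T. Teshima and M. Sugiyama. Incorporating causal graphical prior knowledge into predictive modeling via simple data augmentation. *UAI*, 2021. arXiv:2103.00136.
2. C. J. Stone. Consistent nonparametric regression. *Ann. Statist.* 5, 1977.
3. L. Devroye and T. J. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* 8, 1980.
4. C. Spiegelman and J. Sacks. Consistent window estimation in nonparametric regression. *Ann. Statist.* 8, 1980.
5. E. Paparoditis and D. N. Politis. The local bootstrap for Markov processes. *J. Statist. Plann. Inference* 108, 2002.
6. E. Levina and P. J. Bickel. Texture synthesis and nonparametric resampling of random fields. *Ann. Statist.* 34, 2006.
7. J. Backhoff, D. Bartl, M. Beiglböck and J. Wiesel. Estimating processes in adapted Wasserstein distance. *Ann. Appl. Probab.* 32, 2022.
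8. D. Bartl and S. Eckstein. Fast Wasserstein rates for estimating probability distributions of probabilistic graphical models. arXiv:2510.09270.
9. D. Geiger, A. Paz and J. Pearl. Learning simple causal structures. *Int. J. Intell. Syst.* 8, 1993.
10. R. Spiegler. Can agents with causal misperceptions be systematically fooled? *J. Eur. Econ. Assoc.* 18, 2020.
11. R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 2020.
12. R. R. Andridge and R. J. A. Little. A review of hot deck imputation for survey non-response. *Int. Stat. Rev.* 78, 2010.
13. J.-D. Benamou, G. Carlier, M. Cuturi, L. Nenna and G. Peyré. Iterative Bregman projections for regularized transportation problems. *SIAM J. Sci. Comput.* 37, 2015.

## Appendix A. Details and Proofs of the Theoretical Analysis

### A.1 Notation

"With high probability" (w.h.p.) means with probability tending to one. We may assume $h\le1$.

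Let $J\in[n]^r$ be random, with conditional law $\pi$ given $\mathcal D$. We call $J$ *spread* if $n^r\pi(J)=O_P(1)$. Equivalently, for all $\mathcal D$-measurable sets $B_n\subset[n]^r$,

$$
\mathbb E|B_n|/n^r\to0\quad\Longrightarrow\quad\mathbb P(J\in B_n)\to0.
\tag{3}
$$

For one direction, use $\mathbb P(J\in B_n)\le\mathbb P(n^r\pi(J)>M)+M\,\mathbb E|B_n|/n^r$. For the other, apply (3) to $B_n=\{n^r\pi>M_n\}$ with an arbitrary $M_n\to\infty$.

Given $\mathcal D$, the donors $(I_1,\dots,I_D)$ themselves form a Bayesian network on $G$.

**Proof overview.** Lemma 1 shows that spread donors imply consistency. Lemma 3 shows that a donor is spread if its query is within $O_P(h)$ of a row with a spread index. Lemmas 2 and 4 supply such a row in trek-shielded graphs. The lemmas are stated and proved in Section A.7.

### A.2 Proof of Theorem 1

**(a) implies (b) and (c).** Allow $P$ to depend on $n$. We prove by induction that

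$$
I_j\text{ is spread},\qquad \big|\tilde Z^{\mathrm{fa}(j)}-Z_{I_j}^{\mathrm{fa}(j)}\big|=O_P(h).
\tag{4}
$$

This is clear for roots. Otherwise, Lemma 2 splits $S=\mathrm{mp}(j)$ into blocks $S_1,\dots,S_r$ with disjoint ancestor sets, and gives $t_a\in S_a$ with $S_a\subset\mathrm{fa}(t_a)$. By induction, the query is within $O_P(h)$ of

$$
x=\big(Z^{S_1}_{I_{t_1}},\dots,Z^{S_r}_{I_{t_r}}\big).
$$

If $r=1$, put $J=I_{t_1}$. Suppose $r\ge2$. Since the ancestor sets are disjoint, the vectors $Z^{S_a}$ are independent under $P$, and the donors $I_{t_a}$ are independent given $\mathcal D$. Their tuple is therefore spread. Lemma 4 gives a spread $J$ with $|Z_J^S-x|=O_P(h)$, which we draw independently of $I_j$ given $(\mathcal D,I_1,\dots,I_{j-1})$. In either case Lemma 3 yields (4).

Now (b) follows from Lemma 1, and (c) follows from (3) with $B_n=\{i:Z_i^j\in A_n\}$. The condition $nh^d\to\infty$ was used only when $r\ge2$, which never occurs in a perfect DAG.

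**Each of (b) and (c) implies (a).** Suppose that (a) fails. Theorem 2(i) contradicts (b).

For (c), we first show that laws with smooth positive densities are weakly dense in $\mathcal M(G)$. The conditional law of $Z^j$ given $Z^{\mathrm{mp}(j)}=x$ can be approximated, in $P^{\mathrm{mp}(j)}$-mean $W_1$ distance, by finite mixtures $\sum_a\varphi_a(x)g_a(y)\,dy$. Here $(\varphi_a)$ is a smooth partition of unity and the $g_a$ are smooth positive densities. To see this, round the conditional law to a finite net of such densities and approximate the resulting indicator functions in $L^1$.

Make these replacements in the order $j=D,\dots,1$. At step $j$, the law of $Z^{[j-1]}$ is still unchanged, so the law of $Z^{[j]}$ moves as little as we wish. The later conditional laws are already continuous, so the same is true of the joint law. This proves density.

For fixed $n$, $\hat P[z^w]$ is a bounded continuous function of the data. Its expectation is thus weakly continuous in $P$. Apply Theorem 2(i) with $\theta=\theta_n\to1$ sufficiently slowly, and approximate each law closely enough. We obtain smooth positive $P_n\in\mathcal M(G)$ with $P_n[z^w]\to1$ and $\mathbb E\hat P[z^w]\to0$. Then (c) fails for $A_n=[0,1/2]$. ∎

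### A.3 Proof of Theorem 2

**Construction.** Let $u,v$ be non-adjacent parents of $w$ with a common ancestor. Take a shortest collider-free path $u=t_0,t_1,\dots,t_L=v$. Then $L\ge2$, and the edges point away from a single source. All vertices of the path precede $w$.

The path has no chord. Indeed, suppose that $t_a\to t_b$ with $b\ge a+2$; the other orientation is symmetric. We cannot have $t_b\leftarrow t_{b+1}$, since $t_b$ would then be an ancestor of $t_a$. So the chord gives a shorter collider-free path.

Choose $\delta$ with $(1-\delta)^L=\theta$. Define variables $X^t$ along the path, starting with a uniform variable on $[0,1)$ at the source. Every other $X^t$ copies its parent on the path with probability $1-\delta$, and otherwise equals a fresh uniform variable $\xi^t$.

Each $Z^t$ on the path will be an injective Borel function of $X^t$. Set $Z^w=\mathbb 1[X^u=X^v]$, and set all remaining variables to zero. The law belongs to $\mathcal M(G)$, and $P(Z^w=1)=\theta$. Constant columns do not affect kernel weights, so the donors along the path are generated as if the path were the whole graph.

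**Proof of (i).** Let $\beta_k(x)$ be the $k$-th binary digit of $x$, and let $\psi(x)=\sum_k2\beta_k(x)3^{-k}$. Put $Z^{t_1}=\psi(X^{t_1})$, and $Z^t=X^t$ elsewhere on the path. The path is a perfect DAG, so (4) holds for its vertices. Let $\rho=h^{2/3}$ and $\alpha=\log2/\log3<2/3$.

*Step 1: $|\tilde Z^u-\tilde Z^v|/\rho\to\infty$ in probability.* The vertex $t_1$ has a child $c$ on the path. Let $e$ be the endpoint reached by following the path from $t_1$ through $c$, and let $e'$ be the other endpoint. We show successively for $t=c,\dots,e$ that

$$
\mathbb P\big(|\tilde Z^t-\tilde Z^{e'}|\le M\rho\big)\to0\quad\text{for every }M.
\tag{5}
$$

Let $t'$ be the parent of $t$ on the path. The value $\tilde Z^t$ equals either $\xi^t_{I_t}$ or $X^{t'}_{I_t}$, so it suffices to prove (5) for each of these. The array $(\xi^t_i)_i$ is independent of $(I_t,\tilde Z^{e'})$, so for the first value the probability is at most $2M\rho$. If $t\ne c$, the second value is $\tilde Z^{t'}+O_P(h)$ by (4), and induction applies.

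It remains to treat $X^{t_1}_{I_c}$. Condition on $\mathcal D$, $I_{t_1}$ and $I_{e'}$. Let $l$ be least with $3^{-l}\le h$, so that $2^{-l}\ge h^\alpha/2$. Every row whose $X^{t_1}$ shares its first $l$ digits with that of row $I_{t_1}$ has kernel value at least $e^{-1/2}$.

Let $\Delta$ be the largest difference between the empirical frequency and the length of an interval, for the uniform sample $(X_i^{t_1})_i$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\Delta=O_P(n^{-1/2})$. This is $o_P(h)$, because $d\ge2$. Hence, w.h.p., the conditional probability that $X^{t_1}_{I_c}$ lies in a given interval of length $2M\rho$ is at most

$$
e^{1/2}\,\frac{2M\rho+\Delta}{h^\alpha/2-\Delta},
$$

which tends to zero in probability. This proves (5).

*Step 2: the donor for $w$.* Let $S$ be the set of path vertices in $\mathrm{mp}(w)$. Divide $[0,1)^S$ into dyadic cubes with side in $(\rho/2,\rho]$. By considering the event that no step copies, we see that each cube has probability at least $\delta^L(\rho/2)^d$ under the law of $X^S$.

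There are at most $(2/\rho)^d$ cubes, and $n\rho^d\ge h^{-d/3}$ eventually. By Chernoff's bound, w.h.p. every cube contains at least $c_0n\rho^d$ rows, for a constant $c_0>0$.

The rows in the cube containing $(X^t_{I_t})_{t\in S}$ are within $\sqrt d\,\rho$ of the query, since $\psi$ maps a dyadic interval of length $2^{-k}$ into an interval of length $3^{-k}$. Every row with $Z^w=1$ has $Z^u=Z^v$. By Step 1, w.h.p. all such rows are at distance at least $\sqrt{d+2}\,\rho$ from the query. Their total donor probability is then at most

$$
(c_0\rho^d)^{-1}\exp(-\rho^2/h^2)\to0.
$$

**Proof of (ii).** Put $Z^t=\sum_k\epsilon_{t,k}\beta_k(X^t)$ on the path, where $\epsilon_{t,1}\le1/2$ and $0<\epsilon_{t,k+1}\le\epsilon_{t,k}/3$. These maps are injective. We choose the coefficients in stages. At stage $m$, the first $m$ coefficients of $t_1$ and the first $2m$ coefficients of every other path vertex have been fixed.

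Let $P_{(m)}$ be the law obtained by setting the remaining coefficients to zero and keeping $Z^w=\mathbb 1[X^u=X^v]$. It has finite support, and every combination of values of the path variables has positive probability.

For data from $P_{(m)}$, each donor therefore matches its query exactly w.h.p. The augmented law converges to the product $Q_m$ of the conditional laws of $P_{(m)}$. On the path, $Q_m$ is a Markov chain with the same edge marginals as $P_{(m)}$. Given $Z^{t_1}$, its endpoints are independent, and the digits $m+1,\dots,2m$ encoded in $Z^u$ are uniform. The value $Z^w=1$ requires these digits to agree with those encoded in $Z^v$. Thus $Q_m(Z^w=1)\le2^{-m}$.

Choose $n_m>n_{m-1}$ such that $\mathbb E\hat P[z^w]\le2^{1-m}$ for $n_m$ observations from $P_{(m)}$. At this sample size, $\hat P[z^w]$ is uniformly continuous in the data. So there is $\eta_m>0$ such that moving each entry by at most $\eta_m$ changes it by at most $2^{-m}$. Require all later coefficients to be at most $\eta_m/2$. For each vertex they then sum to at most $\eta_m$.

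Coupling through the variables $X^t$ shows that the final law satisfies $\mathbb E\hat P[z^w]\le3\cdot2^{-m}$ at $n=n_m$. ∎

### A.4 Proof of Theorem 3

By exchangeability of the rows,

$$
\mathbb E\|\pi_j-\mathrm{Unif}[n]\|_{\mathrm{TV}}=\mathbb E(1-n\pi_j(1))_+.
$$

We show that this tends to zero. The donors are then spread by (3), and Lemma 1 gives consistency. We may assume $j\ge2$.

Let $k_h$ be the $N(0,h^2)$ density and $K_h$ its product over coordinates. Write $p_S$ for the density of $Z^S$. Let $f_t=p_{\mathrm{mp}(t)}*K_h$, and let $\hat f_t(q)=n^{-1}\sum_iK_h(q-Z_i^{\mathrm{mp}(t)})$. For a root, $K_h$, $f_t$ and $\hat f_t$ equal one. For rows $v_1,\dots,v_j$, put $q_t=(v_s^s)_{s\in\mathrm{mp}(t)}$ and

$$
\Lambda(v_1,\dots,v_j)=\prod_{t\le j}\frac{K_h(q_t-v_t^{\mathrm{mp}(t)})}{f_t(q_t)}.
$$

This is a probability density with respect to $P^{\otimes j}$. Let $(V_1,\dots,V_j)$ have that law.

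*Step 1: the population procedure.* The vector $(V_t^t)_{t\le j}$ has density $\prod_tg_t/f_t$, where $g_t$ is $p_{\mathrm{fa}(t)}$ convolved with $K_h$ in the parent coordinates. We have $g_t\to p_{\mathrm{fa}(t)}$ and $f_t\to p_{\mathrm{mp}(t)}$ in $L^1$. Passing to almost everywhere convergent subsequences and using Scheffé's lemma shows that this vector converges to $P^{[j]}$ in total variation.

The law of $q_t$ is therefore within $o(1)$ of the density $f_t$ in total variation. If $q_t$ had exactly that density, then $V_t$ would have law $P$. So the law of $V_t$ converges to $P$ in total variation.

Let $\Lambda_\epsilon$ be $\Lambda$ times the indicator that

$$
f_t(q_t)\ge\epsilon\quad\text{and}\quad p_{\mathrm{fa}(t)}\big(v_t^{\mathrm{fa}(t)}\big)\le1/\epsilon\qquad\text{for all }t\le j.
$$

The two convergences show that the discarded mass is at most $\eta(\epsilon)+o(1)$, where $\eta(\epsilon)\to0$ as $\epsilon\to0$. Since $\mathbb E[\Lambda\mid v_j]$ is the density of $V_j$ with respect to $P$, we get

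$$
\mathbb E\big|\mathbb E[\Lambda_\epsilon\mid v_j]-1\big|\le\eta(\epsilon)+o(1),
\tag{6}
$$

with expectations under $P^{\otimes j}$.

*Step 2: a variance bound.* For nonempty $A\subset[j-1]$, put $A'=A\cup\{j\}$ and $\Lambda_A=\mathbb E[\Lambda_\epsilon\mid v_t,\ t\in A']$. We claim that

$$
\Lambda_A\le\epsilon^{-2j}h^{-d|A|}.
$$

Bound each $1/f_t$ by $1/\epsilon$, and do the same for the family density of each row that is integrated out. What remains is a Lebesgue integral of $\prod_{s\to t}k_h(v_s^s-v_t^s)$, which factorizes over $s$.

Let $m_s$ be the number of children of $s$ in $A'$. The factors with $t\notin A'$ integrate to at most one. The others contribute at most $h^{-m_s}$. If $s\notin A'$, we also integrate over $v_s^s$, which improves this to $h^{-(m_s-1)_+}$. All parents of $\min A$ lie outside $A'$. The total exponent is thus at most $\sum_{t\in A'\setminus\{\min A\}}|\mathrm{mp}(t)|\le d|A|$, which proves the claim. Since $\mathbb E\Lambda_A\le1$, the same bound holds for $\mathbb E\Lambda_A^2$.

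Let $U$ be the average of $\Lambda_\epsilon(Z_{i_1},\dots,Z_{i_{j-1}},Z_1)$ over distinct $i_1,\dots,i_{j-1}\ge2$. It is a mean of similar averages in which the $i_t$ range over disjoint groups of size $N=\lfloor(n-1)/(j-1)\rfloor$. In each of those, at most a fraction $N^{-|A|}$ of the pairs of tuples agree exactly on $A$. Disjoint tuples are independent given $Z_1$. By convexity,

$$
\mathbb E\big(U-\mathbb E[U\mid Z_1]\big)^2\le\epsilon^{-2j}\sum_{A\ne\emptyset}(Nh^d)^{-|A|}\to0.
\tag{7}
$$

*Step 3: the denominators.* The probability of a donor tuple given $\mathcal D$ is $n^{-j}\Lambda\prod_tf_t(q_t)/\hat f_t(q_t)$. Condition on $j$ distinct rows with $\Lambda_\epsilon>0$. They contribute at most $j/(nh^d)$ to $\hat f_t(q_t)$. Each other row has a kernel value with mean $f_t(q_t)\ge\epsilon$ and variance at most $h^{-d}f_t(q_t)$.

Hence $\hat f_t(q_t)/f_t(q_t)\to1$ in conditional probability, uniformly in the conditioned rows. Keeping in $\pi_j(1)$ only the tuples that occur in $U$, whose number is $(1-o(1))n^{j-1}$, gives $\mathbb E(U-n\pi_j(1))_+\to0$. With (6) and (7), we obtain $\limsup_n\mathbb E(1-n\pi_j(1))_+\le\eta(\epsilon)$. Let $\epsilon\to0$. ∎

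### A.5 Proof of Theorem 4

**(i)** The cap gives $n\pi_j(I_j)\le\kappa$, so Lemma 1 applies.

**(ii)** Work conditionally on $\mathcal D$. Let $\Delta_j$ be the total variation distance between the laws of $(I_1,\dots,I_j)$ under the two methods, with $\Delta_0=0$. Let $\tau_j$ be the distance of the original loads at step $j$ from uniform. Let $\pi'$ be the loads obtained from $j-1$ capped steps followed by one uncapped step. Then $\pi'$ is within $\tau_j+\Delta_{j-1}$ of uniform.

Put $A=\{i:b_i<1\}$ in (2). For each query, capping can only increase the weights outside $A$. So it changes the law at this step by at most $\pi'(A)$, and

$$
\kappa|A|/n\le\pi'(A)\le|A|/n+\tau_j+\Delta_{j-1}.
$$

It follows that $\Delta_j\le\Delta_{j-1}+\frac{\kappa}{\kappa-1}(\tau_j+\Delta_{j-1})$. Theorem 3 now gives $\mathbb E\Delta_D\to0$.

**(iii)** Constants here depend only on $B$ and $d$. Divide each axis into $\lceil1/h\rceil$ equal intervals. By Chernoff's bound, w.h.p. the following holds for every family or pillow $S$: each grid cube in $[0,1]^S$ contains between $cnh^{|S|}$ and $Cnh^{|S|}$ rows.

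Consider the original method on this event. At step $t$, the sum of the kernel values is at least $c'nh^{|\mathrm{mp}(t)|}$ for every query. The rows with $Z^t$ in a given grid interval contribute at most $C'nh^{|\mathrm{mp}(t)|+1}$, by summing the Gaussian over cubes. So $\tilde Z^t$ falls in any grid interval with probability at most $C''h$, given the earlier steps.

The query at step $j$ thus falls in any grid cube with probability at most $(C''h)^{|\mathrm{mp}(j)|}$. Summing $\gamma_j^0(i\mid q)$ over these cubes gives $\pi_j(i)\le\kappa_0/n$. For $\kappa\ge\kappa_0$, the original weights therefore solve (1) at every step. ∎

### A.6 Proof of Remark 1

Let $Z^1,\dots,Z^d$ be independent uniform roots, with $\mathrm{mp}(d+1)=[d]$ and $\mathrm{mp}(d+2)=\{1,d+1\}$. This graph is trek-shielded. Let $Z^{d+1}$ equal $Z^1$ or a fresh uniform variable with equal probability, and let $Z^{d+2}=\mathbb 1[Z^{d+1}=Z^1]$. Take $1/d<b<\min(a,1/2)$, and put $\rho=n^{-b}$ and $R=n^{-1/d}\log n$.

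W.h.p. every point of $[0,1]^d$ has a row within $R$, so the donor for $d+1$ is w.h.p. within $2R$ of its query. W.h.p. none of the root donors is that close. The expected number of other rows that are that close and have $|Z_i^1-\tilde Z^1|\le4\rho$ is $O(n\rho R^{d-1})\to0$. Whether its donor holds a copy or a fresh value, $\tilde Z^{d+1}$ is thus w.h.p. more than $4\rho$ from $\tilde Z^1$.

In the coordinates $\{1,d+1\}$, w.h.p. every point has a row within $\rho$, while the rows with label 1 lie on the diagonal. Their total donor probability is then at most $n\exp(-7\rho^2/2h^2)\to0$. The true probability of label 1 is $1/2$. ∎

### A.7 Lemmas

**Lemma 1 (Spread donors suffice).** *Fix $P\in\mathcal M(G)$ and $\kappa\in(1,\infty]$, and let $h\to0$. If every $I_j$ is spread, then $\hat P_\kappa$ is consistent at $P$.*

*Proof.* We show by induction that $\hat P_\kappa^{[j]}\to P^{[j]}$ weakly in probability. On the cube, this implies the assertion. Put $S=\mathrm{mp}(j)$ and $q=\tilde Z^S$.

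We first show that the donor is close to the query. Up to a constant, the objective of (1) is

$$
\mathbb E\big[|q-Z_I^S|^2/2h^2+\log(n\gamma(I\mid q))\ \big|\ \mathcal D\big],
$$

and the second term has nonnegative expectation. Partition $[0,1]^S$ into $N$ cells of diameter at most $\eta$ with $P^S$-null boundaries. Let $\tau$ be the total variation distance between the cell probabilities of $\nu$ and those of the data. By induction, $\tau\to0$ in probability.

Couple these two cell distributions maximally, and then choose a uniform row in the selected data cell. All loads of this rule equal $1/n$, so it is feasible. Its second term is the mutual information of $q$ and $I$, which is at most $\log N$. By comparison, the optimizer satisfies

$$
\mathbb E\big[|q-Z_{I_j}^S|^2\mid\mathcal D\big]\le\eta^2+d\tau+2h^2\log N.
$$

Since $\eta$ is arbitrary, $|q-Z_{I_j}^S|\to0$ in probability.

Now take continuous $f(z^{[j-1]})$ and $g(z^j)$ bounded by one, and let $m(x)=\mathbb E[g(Z^j)\mid Z^S=x]$. We can write $\hat P_\kappa[fg]=\sum_ia_ig(Z_i^j)$, where

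$$
a_i=\mathbb E\big[f(\tilde Z^{[j-1]})\mathbb 1[I_j=i]\mid\mathcal D\big].
$$

The $a_i$ depend only on the first $j-1$ columns, and $|a_i|\le\pi_j(i)$. Given those columns, the variables $g(Z_i^j)-m(Z_i^S)$ are independent and centered, with variance at most one. Replacing $g(Z_i^j)$ by $m(Z_i^S)$ thus causes a mean squared error of at most $\mathbb E\sum_i\pi_j(i)^2=\mathbb E\pi_j(I_j)\to0$.

Choose a continuous $\bar m$ with $|\bar m|\le1$ and $\|m-\bar m\|_{L^1(P^S)}\le\epsilon$. For every $M$,

$$
\mathbb E|m-\bar m|(Z^S_{I_j})\le2\,\mathbb P(n\pi_j(I_j)>M)+M\epsilon.
$$

Also $\mathbb E|\bar m(Z^S_{I_j})-\bar m(q)|\to0$. By induction, $\hat P_\kappa[f\bar m]\to P[f\bar m]$, and this limit is within $\epsilon$ of $P[fg]$. Letting $n\to\infty$, then $\epsilon\to0$, then $M\to\infty$ gives $\hat P_\kappa[fg]\to P[fg]$ in mean. Such products span a dense set of continuous functions. ∎

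**Lemma 2 (Structure of a pillow).** *In a trek-shielded graph, each pillow splits into blocks with pairwise disjoint ancestor sets. Each block is contained in the family of its last vertex.*

*Proof.* Use the connected components of the subgraph induced by the pillow. Vertices in different components are non-adjacent, so they have no common ancestor.

Let $t$ be the last vertex of a component. If some other vertex of the component is not a parent of $t$, then the component contains a vertex $a$ at distance two from $t$. That is, $a$ is not adjacent to $t$ but is adjacent to a parent $b$ of $t$. If $a\to b$, then $a$ is a common ancestor of $a$ and $t$. If $b\to a$, then $b$ is one. Both contradict Definition 1. ∎

In the next two lemmas, $P$ may depend on $n$, and $|S|\le d$. Cubes belong to the grid of side $h$ in $\mathbb R^S$.

**Lemma 3 (One kernel step).** *Let $J\in[n]$ be spread, and let $|q-Z_J^S|=O_P(h)$. Given $(\mathcal D,J,q)$, draw $I$ with probabilities proportional to $\exp(-|q-Z_i^S|^2/2h^2)$. Then $I$ is spread and $|q-Z_I^S|=O_P(h)$.*

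*Proof.* Write $x_i=Z_i^S$, and let $n_i$ be the number of rows in the cube of $x_i$. The event $E_R=\{|q-x_J|\le Rh,\ n\pi(J)\le R\}$ has probability close to one for large $R$, uniformly in large $n$.

On $E_R\cap\{J=i\}$, the kernel values sum to at least $n_i\exp(-(R+\sqrt d)^2/2)$. Moreover, $|q-x_k|^2\ge\frac12|x_i-x_k|^2-R^2h^2$. Therefore, for every $k\in[n]$ and $s\ge0$,

$$
\mathbb P\big(I=k,\ |x_I-x_J|\ge sh,\ E_R\mid\mathcal D\big)
\le\frac{C_R}{n}\,e^{-s^2/8}\sum_i\frac{e^{-|x_i-x_k|^2/8h^2}}{n_i}.
$$

Group the last sum by cubes. Each cube $c$ contributes at most $\sup_{x\in c}e^{-|x-x_k|^2/8h^2}$, so the sum is bounded by a constant depending only on $d$. Taking $s=0$ verifies (3) for $I$. Summing over $k$ gives $|x_I-x_J|=O_P(h)$. ∎

**Lemma 4 (Independent blocks).** *Let $S$ be the disjoint union of $S_1,\dots,S_r$, with $Z^{S_1},\dots,Z^{S_r}$ independent under $P$, and let $nh^d\to\infty$. Let $(J_1,\dots,J_r)$ be spread, and put $x=(Z_{J_1}^{S_1},\dots,Z_{J_r}^{S_r})$. Draw $J$ uniformly from the rows in the cube of $x$, or from $[n]$ if there are none. Then $J$ is spread and $|Z_J^S-x|=O_P(h)$.*

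*Proof.* Let $\mu(c)$ be the fraction of rows in cube $c$. Let $\mu'(c)$ be the fraction of tuples in $[n]^r$ whose recombined point lies in $c$. Then $\mu'$ is the product of the block histograms.

A histogram with $N$ cells has expected $\ell^1$ error at most $\sqrt{N/n}$. By independence of the blocks,

$$
\mathbb E\|\mu-\mu'\|_1\le(r+1)\sqrt{(1+1/h)^d/n}\to0.
$$

The fraction of tuples whose cube has $\mu'(c)>2\mu(c)$ is at most $2\|\mu-\mu'\|_1$. By (3), w.h.p. the cube of $x$ satisfies $\mu'(c)\le2\mu(c)$. It is then nonempty, so $|Z_J^S-x|\le\sqrt d\,h$.

Let $E$ be the intersection of this event with $\{n^r\pi(J_1,\dots,J_r)\le M\}$. For a row $i$ in such a cube $c$,

$$
\mathbb P(J=i,\ E\mid\mathcal D)\le\frac{M\mu'(c)}{n\mu(c)}\le\frac{2M}{n},
$$

and for other rows the left side is zero. Letting $M$ be large verifies (3) for $J$. ∎
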